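# Certifying the Latent Variables of Linear Models from Approximate Fit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Silva, Scheines, Glymour and Spirtes (2006) proved that the factors of a pure measurement model, learned from exactly known tetrad constraints, correspond to actual latent variables. We prove a quantitative version. If a nondegenerate pure measurement model fits the correlations to within ε, then its factors correspond to distinct variables of the true system. These variables reproduce the fitted covariances and screen off the indicators, with an error linear in ε. The true system may be a linear structural equation model on any directed graph, and a cluster may have several factors. Faithfulness is replaced by a bound on fine tuning, which holds with high probability once arbitrary parameters are randomly perturbed by one percent. For such systems with N variables and boundedly many factors per cluster, $N^{O(1)}/\eta^2$ observations certify the latent variables to accuracy η. We also show that $\Omega(N^5/\eta^2)$ observations are necessary.

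**Keywords:** Latent variable models, causality, tetrad constraints, smoothed analysis

## 1. What this paper shows

An investigator whose factor model fits the data would like to conclude that its factors are real variables. Silva et al. (2006, Theorems 14 and 15) justify this conclusion without assuming that the true system has a pure measurement model. Their algorithm BuildPureClusters returns factors that map injectively to true latent variables, each of which d-separates its indicators from the rest of the output.

That guarantee requires an oracle for exactly vanishing tetrad differences. A sample shows only that a tetrad difference is small, and differences that are not entailed to vanish can be exponentially small in the number of hidden variables. The guarantee therefore says nothing at a given sample size, and nothing about a model that is only nearly right. Spirtes (2013, Section 4) points to such near violations of faithfulness as an unsettled issue.

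We show that approximate fit suffices. Our main result, Theorem 7, improves on the theorems of Silva et al. in three ways.

1. It converts misfit ε into an error bound linear in ε. This gives a finite-sample guarantee that is uniform over graphs and needs no strong faithfulness (Theorem 8).
2. It allows cycles, non-Gaussian errors, and observed causes of latent variables.
3. It allows several factors per cluster, and any search procedure.

The resulting sample size is polynomial in the total number of variables, hidden ones included. Theorem 9 shows that such a dependence is unavoidable and that the dependence on the accuracy is optimal. Our polynomial has high degree, so the bounds are not practical sample sizes.

## 2. Illustrative principles

Let $X_1,\dots,X_4$ be children of a latent $L$. Join a second latent to $X_1$ and $X_2$ by two paths of length $d$ with coefficients near $1/2$. No single variable now d-separates the four indicators, yet every tetrad difference is $O(4^{-d})$. Exact d-separation cannot be certified from a sample of subexponential size. What one can hope to certify is that $L$ nearly screens off the indicators.

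The exact proof finds a choke point for each vanishing tetrad, and that step has no approximate counterpart. Take $d+1$ layers of two variables, with all four edges between consecutive layers and coefficients in $[0.49,0.51]$. Call the first layer $X_1,X_2$ and the last $X_3,X_4$. Each layer matrix has determinant at most $0.02$ in absolute value, and the entries of their product are at least $0.98^d/2$. So the correlations satisfy

$$|\sigma_{13}\sigma_{24}-\sigma_{14}\sigma_{23}|\le 4\cdot48^{-d}\,\sigma_{13}\sigma_{24}.$$

Nevertheless, the paths avoiding any given interior variable carry more than 47% of each of these four correlations.

We therefore use all three tetrads of a foursome together. Consider the residuals

$$R=X_1-\frac{\sigma_{14}}{\sigma_{24}}X_2,\qquad R'=X_3-\frac{\sigma_{23}}{\sigma_{24}}X_4 .$$

Their covariance is a tetrad difference divided by $\sigma_{24}$. If it is small and the parameters are not finely tuned, then no error term contributes much to both residuals. This lets us split the error terms into a common factor and four private parts. We then rewrite the common factor as a combination of the variables themselves. A variable gets appreciable weight only if its influence branches toward different indicators. Perturbing its outgoing edges shows that such a variable must nearly equal the factor.

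## 3. Related work

The closest result is that of Silva et al. (2006), which rests on the Tetrad Representation Theorem (Spirtes et al., 2000). Silva (2010) extends it to some impure models. Sullivant et al. (2010) characterize all entailed rank constraints by trek separation, and Draisma et al. (2013) and Spirtes (2013) treat cycles. These results concern exact zeros.

Kummerfeld et al. (2014) and Kummerfeld and Ramsey (2016) search for two-factor and one-factor clusters. Huang et al. (2022) and Dong et al. (2024) recover richer structures from rank constraints, and Dong et al. (2025) use a greedy score search. Their guarantees are asymptotic and assume both a form of faithfulness and graphical conditions on the true model. Dai et al. (2026) need no graphical conditions, but they use non-Gaussianity and characterize exact distributional equivalence. Finite-sample results exist for latent trees (Choi et al., 2011) and for data from several environments (Lee et al., 2026). We know of no earlier bound that ties an approximately fitting measurement model to the variables of an arbitrary graph.

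Faithfulness alone does not give uniform consistency (Robins et al., 2003). Strong faithfulness does (Zhang and Spirtes, 2003), but it fails on a large set of parameters (Uhler et al., 2013). Our assumption allows dependences to be arbitrarily weak, provided that their weakness does not come from delicate cancellation.

Several ingredients are borrowed. Barbieri and Giudice (1988) measure fine tuning by logarithmic derivatives, and Wood and Spekkens (2015) read faithfulness as the absence of fine tuning. Smoothed analysis is due to Spielman and Teng (2004). Sankararaman et al. (2019) study condition numbers under random parameters when the graph is known. The residuals of Section 2 are instrumental-variable residuals, used for latent structure by Cai et al. (2019) and Xie et al. (2020). Our condition on loadings is a relative of that of Anderson and Rubin (1956). The lower bound elaborates Thomson's (1916) observation that many small causes can imitate one general factor.

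## 4. Notation, assumptions and definitions

The true system has variables $X_v$, $v\in\mathbf V$, with $|\mathbf V|=N$. Those in $\mathbf O\subseteq\mathbf V$ are observed. We assume throughout:

A1 For a directed graph $G$ without self-loops, $X_w=\sum_{v\to w}b_{vw}X_v+e_w$. The matrix $I-\mathbf b$ is invertible, where $\mathbf b=(b_{vw})$.

A2 The errors $e_w$ are uncorrelated, with mean zero and variances $\omega_w>0$.

The *parameters* are the edge coefficients and the error variances. With $T=(I-\mathbf b)^{-1}$ we have $X_i=\sum_wT_{wi}e_w$.

**Definition 1 (Tuning constant)** *The tuning constant of order $k$ is the least $K\ge2$ such that*

$$|\theta\,\partial f/\partial\theta|\le K|f| \tag{1}$$

*at the true parameter values, for every parameter $\theta$ and every minor $f$ of size at most $k+1$ of the joint covariance matrix of $(X,e)$.*

Minors that vanish identically satisfy (1), so $K$ is finite for almost all parameters. Changing units does not change $K$, and we choose units in which every $X_v$ has variance one.

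Write $\Sigma=(\sigma_{ij})$ for the correlation matrix. Write $\sigma_{ij.C}$ for the covariance of the residuals of $X_i$ and $X_j$ after linear regression on $X_C$. For a linear combination $Z$ of errors, put $Z(w)=\operatorname{Cov}(Z,e_w)/\sqrt{\omega_w}$. Then $\operatorname{Cov}(Z,Z')=\sum_wZ(w)Z'(w)$.

**Definition 2 (Smoothed system)** *A system with a fixed graph and random parameters is $D$-smoothed, for $D\ge1$, if each $\log|\theta|$ has conditional density at most $D$ given the other parameters.*

Multiplying arbitrary nonzero parameters by independent uniform factors in $[0.99,1.01]$ gives a 51-smoothed system. The simulations of Silva et al. (2006) use 1.5-smoothed systems.

**Definition 3 (Pure measurement model)** *A pure measurement model $\mathcal M$ has disjoint clusters $S_1,\dots,S_r\subseteq\mathbf O$, with union $\mathbf O_{out}$. Cluster $j$ has a vector $F_j$ of $k_j\ge1$ factors with identity covariance, and different $F_j$ may be correlated. The model represents $X_i$, $i\in S_j$, as a unit-variance sum of $\lambda_i\cdot F_j$ and a noise term. The noise terms are uncorrelated with one another and with all factors.*

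We write $\operatorname{Cov}^*$ for the covariances implied by $\mathcal M$. Its *misfit* is the maximum of $|\sigma_{ii'}-\operatorname{Cov}^*(X_i,X_{i'})|$ over $i,i'\in\mathbf O_{out}$.

**Definition 4 (Regularity)** *For $0<\kappa\le1$, the model $\mathcal M$ is $\kappa$-regular if:*

- *the operator norm of $\operatorname{Cov}^*(F_j,F_l)$ is at most $1-\kappa$ for $j\ne l$;*
- *each cluster has a core $Q_j\subseteq\mathbf O_{out}$ of $2k_j+2$ variables, at most one of them outside $S_j$, such that any $k_j$ of the vectors $\operatorname{Cov}^*(F_j,X_i)$, $i\in Q_j$, form a matrix with least singular value at least $\kappa$.*

For one factor, a core is a foursome correlated with the factor and containing at least three of its indicators. Regularity is a checkable property of the fitted model. It assumes nothing about $G$.

## 5. A procedure for certifying pure measurement models

We first bound the tuning constant, then treat a single foursome, and then a whole model. Throughout, $c$ is a sufficiently large absolute constant. Proofs are in the appendices.

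**Lemma 5** *Let $0<\delta<1$. With probability at least $1-\delta$, the tuning constant of order $k$ of a $D$-smoothed system is at most $30k^2D(2N)^{2k+4}/\delta$.*

**Theorem 6 (Foursome test)** *Let $K$ be the tuning constant of order 1, assumed finite. Suppose the correlations among $X_1,\dots,X_4$ are at least $\kappa$ in absolute value, and $\sigma_{12}\sigma_{13}\sigma_{23}>0$. Let $\tau$ be the largest of their three absolute tetrad differences. Then*

$$\frac{\tau}{4}\ \le\ \min_{v\in\mathbf V}\ \max_{1\le i<j\le4}|\sigma_{ij.v}|\ \le\ (2/\kappa)^c(KN^2)^3\,\tau .$$

Thus an observable quantity measures, up to a polynomial factor, how well the best variable of the unknown system screens off the foursome. The next theorem is our main result.

**Theorem 7** *Let the tuning constant of order $k$ be at most $K<\infty$. Let $\mathcal M$ be a $\kappa$-regular pure measurement model with all $k_j\le k$ and misfit at most $\varepsilon$. Suppose*

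$$\eta:=(2k/\kappa)^c(KN^2)^6\,\varepsilon\le1. \tag{2}$$

*Then there are pairwise disjoint sets $C_1,\dots,C_r\subseteq\mathbf V$, with $|C_j|=k_j$, that have the following properties.*

1. *There are invertible linear transforms $\tilde F_j$ of $X_{C_j}$ such that every covariance of $(X_{\mathbf O_{out}},\tilde F_1,\dots,\tilde F_r)$ is within $\eta$ of the corresponding covariance in $\mathcal M$.*

2. *Let $i\in S_j$ and $z\in(\mathbf O_{out}\setminus\{i\})\cup C_1\cup\dots\cup C_r$. The residuals $X_i^\perp,X_z^\perp$ after regression on $X_{C_j}$ satisfy*
$$|\sigma_{iz.C_j}|\le\sum_w|X_i^\perp(w)X_z^\perp(w)|\le\eta .$$

3. *Suppose $G$ is acyclic and $C_j=\{v\}$, and put $\Delta_z=\sigma_{vz}-T_{vz}$. Then $\omega_v|\Delta_i\Delta_z|\le\eta$ for $i,z$ as in part 2.*

4. *For every $v\in C_j$ and all disjoint $k_j$-subsets $A,B$ of $Q_j$, we have $|1-\Sigma_{vB}\Sigma_{AB}^{-1}\Sigma_{Av}|\le\eta$.*

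When every $k_j=1$, the sets $C_j$ define an injective map from factors to true variables. Part 1 is the quantitative form of Theorem 15 of Silva et al. Part 2 replaces the two d-separation claims of their Theorem 14. It bounds the residual dependence even when cancellation between error terms is disallowed. For $\varepsilon=0$ and a faithful Gaussian DAG, it gives d-separation.

Part 3 replaces their third claim. The number $\Delta_i$ is the part of a loading that is not a causal effect of $v$. When $\eta=0$, it is nonzero for at most one indicator of $v$. Moreover, of two correlated mapped variables one, say $v$, is not an ancestor of the other, $z$. Then $\Delta_z\ne0$, so every loading on $v$ is causal.

Part 4 gives an observable check that the mapped variables are hidden. If no observed variable satisfies its inequalities, then $C_j$ consists of latents.

Table 1 turns Theorem 7 into a procedure.

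---

**Algorithm CertifyClusters**

Input: $n$ observations, a candidate model $\mathcal M$, and numbers $N,D,\mu,k,\kappa,\delta$.

1. Stop unless $\mathcal M$ is $\kappa$-regular and all $k_j\le k$.
2. Compute the misfit $\hat\varepsilon$ of $\mathcal M$ to the sample correlations.
3. Put $\varepsilon_n=2N\sqrt{\mu/(n\delta)}$. Compute $\eta$ from (2), with $\varepsilon=\hat\varepsilon+\varepsilon_n$ and with $K$ the bound of Lemma 5. Stop if $\eta>1$.
4. Label cluster $j$ *hidden* if every observed $v$ violates an inequality of part 4, evaluated with sample correlations and with $2\eta$ in place of $\eta$.
5. Return $\eta$ and the labels.

---

Table 1: Attaches an error bound to a candidate measurement model.

**Theorem 8** *Let the system be $D$-smoothed with at most $N$ variables. Given the parameters, let the observations be i.i.d., with standardized fourth moments at most $\mu$. With probability at least $1-2\delta$, the following hold simultaneously for all candidates $\mathcal M$.*

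1. *If CertifyClusters returns $\eta$, then the conclusions of Theorem 7 hold with that $\eta$, and $C_j\cap\mathbf O=\emptyset$ for each cluster labelled hidden.*
2. *Suppose $\mathcal M$ passes Step 1 and fits the population exactly. If $0<\eta_0\le1$ and $n\ge\mu(2DN/\kappa\delta)^{c'k}/\eta_0^2$, where $c'$ is an absolute constant, then the algorithm returns some $\eta\le\eta_0$. It does the same for any candidate that passes Step 1 and fits the sample at least as well.*

Since the statement is simultaneous, the candidate may be chosen from the same data by any search, stopped at any time.

The algorithm needs an upper bound on $N$. The next theorem shows that no method can avoid this, even with four observed variables.

**Theorem 9** *There are absolute constants $c_0,c_1,m_0>0$ with the following property. Let $N=6m+5$ for an integer $m\ge m_0$, and let $0<\eta\le1$. A procedure sees $n$ observations of four variables. It may announce that some variable $v$ of the true system has $|\sigma_{ij.v}|\le c_0\eta$ for all $i\ne j$. Suppose that:*

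- *it announces with probability at least $2/3$ under every Gaussian one-factor model with standardized loadings in $[0.5,0.95]$;*
- *it announces falsely with probability at most $1/4$ under every 51-smoothed Gaussian acyclic system with $N$ variables.*

*Then $n\ge c_1N^5/\eta^2$.*

## 6. Learning the structure among the certified variables

Theorem 7 also gives access to the relations among the mapped variables.

**Corollary 10** *In Theorem 7, let every $k_j=1$. Let the fitted factor correlation matrix $\Phi$ have least eigenvalue $\nu>0$, and suppose $x=r\eta/\nu<1$. Then every partial correlation among the mapped variables is, up to the signs of the factors, within $2x$ of the one computed from $\Phi$.*

Suppose further that the system is a faithful Gaussian DAG model, and that the nonzero partial correlations among the mapped variables exceed $4x$ in absolute value. Thresholding at $2x$ then decides their d-separations without error, and FCI (Spirtes et al., 2000) can be run with a correct oracle. This is a finite-sample form of Corollary 19 of Silva et al. A margin is needed only in this last step, and only among the mapped variables.

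## 7. Conclusion

In a linear system that is not finely tuned, a regular pure measurement model can fit closely only if its factors nearly coincide with actual variables, up to a change of basis within each cluster. For fixed $k,\kappa,D,\delta$ and $\mu$, certifying this takes $N^{O(1)}/\eta^2$ observations, and can require order $N^5/\eta^2$.

Several questions remain open:

- What is the right exponent of $N$? Our upper and lower bounds are far apart.
- The lower bound uses coefficients of one sign. Does the dependence on $N$ disappear when the signs are random?
- Can impure measurement models, or nonlinear relations among latents, be certified in the same way?

## Appendix A. Proofs

### A.1 The tuning constant

**Proof of Lemma 5:** Fix a minor $f$ of size $s\le k+1$ and a parameter $\theta$, and condition on the other parameters. The determinant $q=\det(I-\mathbf b)$ and all cofactors of $I-\mathbf b$ have degree at most one in $\theta$. Hence $f=p/q^{2s}$, where $p$ is a polynomial of degree at most $2s$ in $\theta$. If $p\equiv0$, then (1) holds. Otherwise $\theta f'/f$ is a sum of at most $4s$ terms $\pm\theta/(\theta-z)$, where $z$ ranges over at most $2k+3$ complex roots of $pq$.

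Let $t\ge2$. If $|\theta-z|<|\theta|/t$, then $|\operatorname{Re}z|/|\theta|$ lies between $1-1/t$ and $1+1/t$. This confines $\log|\theta|$ to an interval of length at most $3/t$, which has probability at most $3D/t$.

There are at most $N^2$ parameters and $(2N)^{2k+2}$ minors. Take $t=3D(2k+3)N^2(2N)^{2k+2}/\delta$. With probability at least $1-\delta$, none of these events occurs. In that case $K\le4(k+1)t\le30k^2D(2N)^{2k+4}/\delta$. □

### A.2 A single core

Put $M=KN^2$. In the rest of Appendix A, $x\lesssim y$ and $x=O(y)$ mean $\|x\|\le(2k/\kappa)^{a}y$ for an absolute constant $a$, and $y\gtrsim x$ means $x\lesssim y$. A quantity is *small* if it lies below a sufficiently high fixed power of $\kappa/2k$.

Fix a set $Q$ of $2k+2$ variables and a matrix $\Lambda$ with rows $\lambda_i\in\mathbb R^k$, $i\in Q$. In this subsection we assume that:

- $\|\lambda_i\|\le1/\kappa$, and any $k$ rows of $\Lambda$ have least singular value at least $\kappa$;
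- $|\sigma_{ij}-\lambda_i\cdot\lambda_j|\le\varepsilon$ for distinct $i,j\in Q$;
- $M^3\varepsilon$ is small.

We need three constructions.

*Perturbations.* For an edge $v\to w$, let $\partial=b_{vw}\,\partial/\partial b_{vw}$. Since $\partial T_{ui}=T_{uv}b_{vw}T_{wi}$, holding the errors fixed gives

$$\partial X_i=y_iX_v\quad\text{for all }i, \tag{3}$$

where $y_i=b_{vw}T_{wi}$. We also allow $\partial$ to be the derivative at $t=0$ of replacing $X_v$ by $(1+t)X_v$, with all other variables and all errors unchanged. Then (3) holds with $y$ the unit vector at $v$, and $|\partial f|\le2|f|$ for every minor.

Call these pairs $(\partial,y)$ the *perturbations at $v$*, and let $\mathcal Y_v$ be the list of their vectors. Each perturbation satisfies $|\partial f|\le K|f|$ for the minors of Definition 1. Since $T=I+\mathbf bT$, the row $T_v$ of $T$ equals $\sum_{y\in\mathcal Y_v}y$, a sum of at most $N$ terms.

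Applying the tuning bound to the entry $\operatorname{Cov}(X_i,e_u)$ gives $|y_iX_v(u)|\le K|X_i(u)|$. Squaring and summing over $u$ yields $|y_i|\le K$.

*Distances.* For $S\subseteq Q$, define the seminorm $d_S(x)=\min_\alpha\|x_S-\Lambda_S\alpha\|$. Let $P\subset Q$ have $k$ elements. The functional $x_j-\lambda_j^{\top}\Lambda_P^{-1}x_P$ has norm $\lesssim1$ and vanishes on the columns of $\Lambda$. This fact and the choice $\alpha=\Lambda_P^{-1}x_P$ give, for $j\notin P$ and $S\supsetneq P$,

$$d_{P\cup j}(x)\le|x_j-\lambda_j^{\top}\Lambda_P^{-1}x_P|\lesssim d_{P\cup j}(x), \tag{4}$$

$$d_S(x)\lesssim\max_{j\in S\setminus P}d_{P\cup j}(x). \tag{5}$$

The *spread* of a finite list $\mathcal Y$ is

$$s(\mathcal Y)=\min_{i\in Q}\ \max_{y\in\mathcal Y}\ d_{Q\setminus i}(y).$$

Put $s_v=s(\mathcal Y_v)$, so that $s_v\lesssim K$.

*Residuals.* A *split* is an ordered partition $(A,B)$ of $Q$ into two sets of size $k+1$. Write $A=A_0\cup\{a\}$ and $B=B_0\cup\{b\}$, and define

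$$R_A=X_a-\Sigma_{aB_0}\Sigma_{A_0B_0}^{-1}X_{A_0}=:\phi\cdot X .$$

Define $R_B=\psi\cdot X$ symmetrically. Since $\Sigma_{A_0B_0}=\Lambda_{A_0}\Lambda_{B_0}^\top+O(\varepsilon)$, its inverse exists and has norm $\lesssim1$. Also,

$$\phi\cdot x=x_a-\lambda_a^\top\Lambda_{A_0}^{-1}x_{A_0}+O(\varepsilon\|x_A\|). \tag{6}$$

When we differentiate, the units are held fixed and these residuals are defined by the same formulas in the perturbed covariances. Thus $R_A$ is always uncorrelated with $X_{B_0}$, and $R_B$ with $X_{A_0}$.

Let $Z$ be a variable or an error. By the Schur complement formula, $\operatorname{Cov}(R_A,Z)$ is either identically zero or, up to sign, a ratio of minors of sizes $k+1$ and $k$. Therefore

$$|\partial\operatorname{Cov}(R_A,Z)|\le2K|\operatorname{Cov}(R_A,Z)| \tag{7}$$

for every perturbation, and also for $\partial=\omega_w\,\partial/\partial\omega_w$.

**Lemma 11** *Let $p$ be the maximum of $d_A(y)d_B(x)$ over all $y\in\mathcal Y$ and all splits. Then $s(\mathcal Y)\,d_Q(x)\lesssim p$.*

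**Proof:** We may assume $s=s(\mathcal Y)>0$ and $d_Q(x)=1$. Some $y^*\in\mathcal Y$ has $d_Q(y^*)\ge s$, so by (5) some split has $d_A(y^*)\gtrsim s$. Hence $d_B(x)\lesssim p/s$. Subtracting a vector $\Lambda\alpha$ from $x_Q$ changes no distance, so we may assume $x_B=O(p/s)$.

If $p/s$ is not small, we are done. Otherwise, since $\|x_Q\|\ge1$, some $i\in A$ has $|x_i|\gtrsim1$. For every $j\in B$, (4) then gives $d_{(B\setminus j)\cup i}(x)\gtrsim1$. The complement of this set is $(A\setminus i)\cup j$, so $d_{(A\setminus i)\cup j}(y)\lesssim p$ for every $y\in\mathcal Y$. By (5) with $P=A\setminus i$, we get $d_{Q\setminus i}(y)\lesssim p$ for every $y\in\mathcal Y$. Thus $s\lesssim p$. □

Let $u_w=(X_i(w))_i=\sqrt{\omega_w}\,T_w$ and $\sigma_v=(\sigma_{iv})_i$. The entries of both vectors are at most one in absolute value.

**Lemma 12** *For all $v$ and $w$, we have $s(\{u_w\})^2\lesssim K\varepsilon$ and $s_v\,d_Q(\sigma_v)\lesssim K^2N\varepsilon$.*

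**Proof:** Fix a split. By (6),

$$\phi^\top\Sigma\psi=\operatorname{Cov}(R_A,R_B)=\operatorname{Cov}(R_A,X_b)=O(\varepsilon).$$

Apply $\partial=\omega_w\,\partial/\partial\omega_w$ to $\phi^\top\Sigma\psi$. The vector $\partial\phi$ is supported on $A_0$, where $\Sigma\psi$ vanishes, so it contributes nothing. The same holds for $\partial\psi$. Since $\partial\Sigma=u_wu_w^\top$, the derivative is $R_A(w)R_B(w)$. By (7),

$$R_A(w)R_B(w)=O(K\varepsilon). \tag{8}$$

By (4) and (6), $d_A(u_w)d_B(u_w)\lesssim K\varepsilon$. This holds for every split. Lemma 11 and the inequality $s(\{u_w\})\le d_Q(u_w)$ give the first claim.

Now let $(\partial,y)$ be a perturbation at $v$. Then

$$\partial R_A=(\phi\cdot y)X_v+\chi\cdot X_{A_0}, \tag{9}$$

where $\chi=\partial\phi_{A_0}$. Taking $Z=e_w$ in (7) gives $|(\partial R_A)(w)|\le2K|R_A(w)|$. Since $R_B$ is uncorrelated with $X_{A_0}$, it follows from (8) that

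$$|(\phi\cdot y)(\psi\cdot\sigma_v)|=|\operatorname{Cov}(\partial R_A,R_B)|\le2K\sum_w|R_A(w)R_B(w)|\lesssim K^2N\varepsilon .$$

By (4) and (6), $d_A(y)d_B(\sigma_v)\lesssim K^2N\varepsilon$. Lemma 11 gives the second claim. □

**Lemma 13** *There are a set $\mathbf H\subseteq\mathbf V$ and vectors $h_v\in\mathbb R^k$ such that:*

- *$s_v\gtrsim N^{-2}$ for $v\in\mathbf H$;*
- *$\sum_{v\in\mathbf H}\|h_v\|\lesssim M$;*
- *for every unit vector $g$, the standard deviation of $\sum_{v\in\mathbf H}(g\cdot h_v)X_v$ is $\gtrsim1$.*

*In particular, $\mathbf H$ is not empty.*

**Proof:** Let $\alpha_j(x)$ be the minimizer in the definition of $d_{Q\setminus j}(x)$. It is linear in $x$. Let $i(x)$ be the first index minimizing $d_{Q\setminus i}(x)$, and put $\alpha(x)=\alpha_{i(x)}(x)$. Then $\alpha(tx)=t\alpha(x)$ for all real $t$. Comparing the two fits on $k$ rows other than $j$ and $i(x)$ gives

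$$\alpha(x)-\alpha_j(x)=O(d_{Q\setminus j}(x))\quad\text{for every }j\in Q. \tag{10}$$

In particular, $\alpha$ vanishes on every coordinate unit vector. Define the random vector $F=\sum_w\alpha(T_w)e_w$.

*Step 1: $F$ is nondegenerate.* On $Q$, the vector $u_w$ is the sum of $\Lambda\alpha(u_w)$, a vector supported on the single index $i(u_w)$, and a remainder of norm $s(\{u_w\})$. Summing over $w$ gives $X_Q=\Lambda F+E+E'$. Different components of $E$ involve disjoint sets of errors, so they are uncorrelated. By Lemma 12, the components of $E'$ have standard deviation $\lesssim\sqrt{KN\varepsilon}$.

Take a unit vector $g$ and disjoint $k$-sets $P_1,P_2\subset Q$. For $l=1,2$, put

$$Y_l=g^\top\Lambda_{P_l}^{-1}X_{P_l},\qquad Y_l'=g^\top\Lambda_{P_l}^{-1}E_{P_l}.$$

Then $\operatorname{Cov}(Y_1,Y_2)=1+O(\varepsilon)$, whereas $\operatorname{Cov}(Y_1',Y_2')=0$. Also $\operatorname{sd}(Y_l)\lesssim1$ and $\operatorname{sd}(Y_l-Y_l')\lesssim\rho$, where $\rho=\operatorname{sd}(g\cdot F)+\sqrt{KN\varepsilon}$. Hence $1\lesssim\rho+\rho^2$. Since $KN\varepsilon$ is small, there is a number $\gamma_0\gtrsim1$ with $\operatorname{sd}(g\cdot F)\ge\gamma_0$ for all unit $g$.

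*Step 2: $F$ is carried by variables of large spread.* Substituting $e_w=X_w-\sum_vb_{vw}X_v$ gives $F=\sum_vh_vX_v$, where

$$h_v=\alpha(T_v)-\sum_wb_{vw}\alpha(T_w)=\alpha\Big(\sum_{y\in\mathcal Y_v}y\Big)-\sum_{y\in\mathcal Y_v}\alpha(y).$$

Let $j$ attain the minimum in $s_v$. The last expression would vanish with the linear map $\alpha_j$ in place of $\alpha$. So (10) gives $\|h_v\|\lesssim Ns_v$, and hence $\sum_v\|h_v\|\lesssim M$.

Choose $\gamma\gtrsim1$ so that $s_v<\gamma/N^2$ implies $\|h_v\|\le\gamma_0/(2N)$. Let $\mathbf H=\{v:s_v\ge\gamma/N^2\}$. Dropping the terms outside $\mathbf H$ changes $\operatorname{sd}(g\cdot F)$ by at most $\gamma_0/2$. □

By Lemmas 12 and 13, each $v\in\mathbf H$ has $d_Q(\sigma_v)\lesssim K^2N^3\varepsilon\le M^2\varepsilon$. So there is a vector $a_v=O(1)$ with

$$\sigma_{jv}=\lambda_j\cdot a_v+O(M^2\varepsilon)\quad\text{for all }j\in Q. \tag{11}$$

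The next lemma extends this relation beyond the core.

**Lemma 14** *Let $v\in\mathbf H$, $z\in\mathbf V$, $i\in Q$ and $g=O(1)$. If $\sigma_{jz}=\lambda_j\cdot g+O(\varepsilon')$ for all $j\in Q\setminus i$, then*

$$\sigma_{vz}=a_v\cdot g+O(M^3\varepsilon+M\varepsilon').$$

**Proof:** By the definition of $s_v$ and by (5), there are a perturbation $(\partial,y)$ at $v$ and a split with $A\subseteq Q\setminus i$ such that $d_A(y)\gtrsim N^{-2}$. Since $M\varepsilon$ is small, (4) and (6) give $|\phi\cdot y|\gtrsim N^{-2}$. By (6), (11) and the hypothesis,

$$\operatorname{Cov}(R_A,X_v)=O(M^2\varepsilon),\qquad\operatorname{Cov}(R_A,X_z)=O(\varepsilon+\varepsilon').$$

For every variable $j$, (3) and (9) give

$$\partial\operatorname{Cov}(R_A,X_j)=(\phi\cdot y)\sigma_{vj}+\chi^\top\Sigma_{A_0j}+y_j\operatorname{Cov}(R_A,X_v). \tag{12}$$

The last term is $O(KM^2\varepsilon)$. For $j\in B_0$ the left side is zero. Solving these $k$ equations with the help of (11) gives

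$$\chi^\top=-(\phi\cdot y)\,a_v^\top\Lambda_{A_0}^{-1}+O(KM^2\varepsilon).$$

Now take $j=z$ in (12) and use $\Sigma_{A_0z}=\Lambda_{A_0}g+O(\varepsilon')$:

$$\partial\operatorname{Cov}(R_A,X_z)=(\phi\cdot y)(\sigma_{vz}-a_v\cdot g)+O(KM^2\varepsilon+K\varepsilon').$$

By (7), the left side is $O(K\varepsilon+K\varepsilon')$. Dividing by $\phi\cdot y$ proves the lemma. □

By (11), Lemma 14 applies to any $z=v'\in\mathbf H$, including $v'=v$. Hence

$$\sigma_{vv'}=a_v\cdot a_{v'}+O(M^3\varepsilon),\qquad\|a_v\|^2=1+O(M^3\varepsilon). \tag{13}$$

**Lemma 15** *Suppose $M^5\varepsilon$ is small. There is a $k$-set $C\subseteq\mathbf H$ such that the matrix $W$ with rows $a_v$, $v\in C$, satisfies $\|W^{-1}\|\lesssim M$ and $\operatorname{Cov}(W^{-1}X_C)=I+O(M^5\varepsilon)$.*

**Proof:** Put $J=\sum_{v\in\mathbf H}h_va_v^\top$. By (13) and Lemma 13, the covariance matrix of $\sum_{v\in\mathbf H}h_vX_v$ is $JJ^\top+O(M^5\varepsilon)$, and its least eigenvalue is $\gtrsim1$. So $\|J^{-1}\|\lesssim1$, and the vectors $a_v$ span $\mathbb R^k$.

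Choose $C$ to maximize $|\det W|$. By Cramer's rule, each $v\in\mathbf H$ has $a_v^\top=t_v^\top W$ with all entries of $t_v$ in $[-1,1]$. Therefore $W^{-1}=J^{-1}\sum_{v\in\mathbf H}h_vt_v^\top=O(M)$. The last claim follows from (13). □

### A.3 The results of Sections 5 and 6

**Proof of Theorem 6:** Suppose $|\sigma_{ij.v}|\le p$ for all pairs. Since $\sigma_{ij}=\sigma_{iv}\sigma_{jv}+\sigma_{ij.v}$, each of the three products in the tetrads is within $2p$ of $\sigma_{1v}\sigma_{2v}\sigma_{3v}\sigma_{4v}$. So $\tau\le4p$.

For the upper bound, put $\lambda_1=\sqrt{\sigma_{12}\sigma_{13}/\sigma_{23}}$ and $\lambda_j=\sigma_{1j}/\lambda_1$ for $j>1$. Then $\kappa^2\le|\lambda_j|\le\kappa^{-2}$ for all $j$, and $|\sigma_{ij}-\lambda_i\lambda_j|\le\tau/\kappa$. The bound is trivial if it exceeds one. Otherwise Section A.2 applies with $k=1$, with $\varepsilon=\tau/\kappa$, and with $\kappa^2$ in place of $\kappa$. For any $v\in\mathbf H$, (11) and (13) give $\sigma_{ij}-\sigma_{iv}\sigma_{jv}=O(M^3\varepsilon)$. □

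**Proof of Theorem 7:** By (2), $M^6\varepsilon$ is small. Put $g^j_z=\operatorname{Cov}^*(F_j,X_z)$ for $z\in\mathbf O_{out}$, and $\Phi_{jl}=\operatorname{Cov}^*(F_j,F_l)$. These have norm at most one. For $i\in S_j$ we have $g_i^j=\lambda_i$, and purity gives

$$|\sigma_{iz}-\lambda_i\cdot g_z^j|\le\varepsilon\quad\text{for }z\in\mathbf O_{out}\setminus\{i\}. \tag{14}$$

Every pair in $Q_j$ has a member in $S_j$. So Section A.2 applies to $Q_j$, with $k_j$ in place of $k$ and with rows $g_i^j$. Let $C_j$, $W_j$ and $a_v^j$ be as in Lemma 15, and put $\tilde F_j=W_j^{-1}X_{C_j}$.

*Part 1.* We claim that

$$\sigma_{vz}=a_v^j\cdot g_z^j+O(M^3\varepsilon)\quad\text{for }v\in C_j,\ z\in\mathbf O_{out}. \tag{15}$$

For $z\in Q_j$ this is (11). For other $z$ it follows from (14) and Lemma 14, omitting an index so that the rest of $Q_j$ lies in $S_j$.

Now let $v'\in C_l$ and $i\in S_j$, where $l=j$ is allowed. Since $g_i^l=\Phi_{lj}\lambda_i$, equation (15) for cluster $l$ reads

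$$\sigma_{iv'}=\lambda_i\cdot\Phi_{jl}a_{v'}^l+O(M^3\varepsilon). \tag{16}$$

Apply Lemma 14 to $Q_j$ again, with $z=v'$. This gives

$$\sigma_{vv'}=a_v^j\cdot\Phi_{jl}a_{v'}^l+O(M^4\varepsilon)\quad\text{for }v\in C_j,\ v'\in C_l. \tag{17}$$

Multiplying (15) and (17) by $W_j^{-1}$ and $W_l^{-1}$ as appropriate yields

$$\operatorname{Cov}(\tilde F_j,X_z)=g_z^j+O(M^4\varepsilon),\qquad\operatorname{Cov}(\tilde F_j,\tilde F_l)=\Phi_{jl}+O(M^6\varepsilon).$$

*Disjointness.* Suppose $v\in C_j\cap C_l$ with $j\ne l$. Then (13), (17) and regularity give $1=\sigma_{vv}\le1-\kappa+O(M^4\varepsilon)$, a contradiction.

*Part 2.* If $i$ or $z$ lies in $C_j$, its residual is zero and there is nothing to prove. Otherwise, (14)–(17) provide a vector $g=O(1)$ with

$$\sigma_{iz}=\lambda_i\cdot g+O(M^3\varepsilon),\qquad\operatorname{Cov}(\tilde F_j,X_z)=g+O(M^5\varepsilon).$$

We also have $\operatorname{Cov}(\tilde F_j,X_i)=\lambda_i+O(M^4\varepsilon)$ and $\operatorname{Cov}(\tilde F_j)=I+O(M^5\varepsilon)$. Regression on $\tilde F_j$ is regression on $X_{C_j}$, so $\sigma_{iz.C_j}=O(M^5\varepsilon)$.

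This partial covariance is a ratio of minors of sizes $k_j+1$ and $k_j$. As in Lemma 12, applying $\omega_w\,\partial/\partial\omega_w$ to it gives $X_i^\perp(w)X_z^\perp(w)$, because both residuals are uncorrelated with $X_{C_j}$. By (1),

$$\sum_w|X_i^\perp(w)X_z^\perp(w)|\le2KN|\sigma_{iz.C_j}|\lesssim M^6\varepsilon .$$

*Part 3.* In an acyclic graph $T_{vv}=1$, so $X_z^\perp(v)=\sqrt{\omega_v}(T_{vz}-\sigma_{vz})$. The claim is the term $w=v$ of the sum in part 2.

*Part 4.* By (11) and (13), $\Sigma_{vB}\Sigma_{AB}^{-1}\Sigma_{Av}=\|a_v^j\|^2+O(M^2\varepsilon)=1+O(M^3\varepsilon)$.

All these errors are at most $\eta$ when $c$ is large enough. □

We use one elementary fact twice below. Suppose a positive semidefinite matrix $(p_{ij})$ is entrywise within $t<1$ of a correlation matrix. Then its own correlations $\rho_{ij}$ are within $2t$ of that matrix, because $|\rho_{ij}-p_{ij}|=|\rho_{ij}|\,|1-\sqrt{p_{ii}p_{jj}}|\le t$.

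**Proof of Theorem 8:** Sample correlations are computed from second moments about zero. If $\varepsilon_n\ge1$, nothing is returned, so assume $\varepsilon_n<1$. In standardized units, each empirical second moment has variance at most $\mu/n$. By Chebyshev's inequality, all of them are within $\varepsilon_n/2$ of their means with probability at least $1-\delta$. The sample correlations are then within $\varepsilon_n$ of the true ones. Intersect this event with that of Lemma 5. Neither event depends on $\mathcal M$.

On the intersection, the misfit of every candidate is at most $\hat\varepsilon+\varepsilon_n$, so Theorem 7 applies. For observed $v$, using sample correlations changes the expression in part 4 by $O(\varepsilon_n)$, which is at most $\eta$. An observed member of $C_j$ would therefore prevent the label in Step 4. This proves the first claim.

A candidate as in the second claim has $\hat\varepsilon\le\varepsilon_n$, and hence $\eta\le2(2k/\kappa)^c(KN^2)^6\varepsilon_n$. Substituting $K$ and $\varepsilon_n$, and using $k\le N$, gives the stated sample size. □

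**Proof of Corollary 10:** Let $\tilde\Phi$ be the covariance matrix of the $\tilde F_j$, which are nonzero multiples of the mapped variables. By part 1 of Theorem 7, $\|\tilde\Phi-\Phi\|\le r\eta$. So $(1-x)\Phi\preceq\tilde\Phi\preceq(1+x)\Phi$.

These inequalities pass to principal submatrices and Schur complements, and so to the partial covariance matrices $P,\tilde P$ of any pair given any set. Rescale both so that $P$ has unit diagonal. Then $\tilde P$ is entrywise within $x$ of $P$, and the fact above applies. □

## Appendix B. The lower bound

In this appendix, all implied constants are absolute, and variables are not standardized.

**Proof of Theorem 9:** Take five layers of variables: $L$; $U_1,\dots,U_m$; $H_1,\dots,H_m$; $J_{il}$ for $i\le4$, $l\le m$; and the observed $X_1,\dots,X_4$. Use the following edges and nominal coefficients, for all values of the indices:

| Edge | $L\to U_w$ | $U_w\to H_v$ | $H_v\to J_{il}$ | $J_{il}\to X_i$ |
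|---|---|---|---|---|
| Coefficient | $m^{-1/2}$ | $m^{-1/2}$ | $1/m$ | $1/m$ |

The errors are independent Gaussians, with nominal variance $\eta$ in the $U$ and $H$ layers and 1 elsewhere. Multiply each parameter by an independent uniform factor in $[0.99,1.01]$. This system is acyclic and 51-smoothed, and it has $6m+5$ variables, each of variance $O(1)$.

Put $F=m^{-1}\sum_vH_v$. We show that $F$, which is not a variable of the system, screens off the indicators far better than any variable does.

*Step 1: The matrix $\Xi=\operatorname{Cov}(H\mid F)$ satisfies $\mathbb E\|\Xi\|_{\rm Fr}^2=O(\eta^2m)$.* Here $\|\cdot\|_{\rm Fr}$ is the Frobenius norm, and $\mathbb E$ averages over the parameters. Write

$$U=m^{-1/2}\xi L+e,\qquad H=m^{-1/2}(\mathbf 1\mathbf 1^\top+Z)U+e',$$

where $\xi$ is a vector of multipliers and $Z$ has independent, bounded entries of mean zero. Put $g=m^{-1}(\mathbf 1\mathbf 1^\top+Z)\xi$.

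For $p\in\{\xi,g\}$, the entries of $p$ lie in $[0.98,1.03]$. So $\Pi_p=I-p\mathbf 1^\top/(\mathbf 1^\top p)$ has norm at most 3. It satisfies $\Pi_pp=0$ and $\mathbf 1^\top\Pi_p=0$. Since $U-\Pi_\xi e$ is a multiple of $\xi$,

$$\Pi_gH=\Pi_g(m^{-1/2}Z\Pi_\xi e+e').$$

The difference $H-\Pi_gH$ is a function of $F$. Hence

$$\Xi\preceq\operatorname{Cov}(\Pi_gH)\preceq O(\eta)\,\Pi_g(m^{-1}ZZ^\top+I)\Pi_g^\top .$$

The diagonal entries of $m^{-1}ZZ^\top$ are $O(1)$, and its other entries have second moment $O(1/m)$. The Frobenius norm is monotone on positive semidefinite matrices, so the claim follows. It also gives $\mathbb E\operatorname{tr}\Xi=O(\eta m)$.

*Step 2: The observed distribution is close to a one-factor distribution.* Let $\xi_{vil}$ and $\xi_{il}$ be the multipliers of $H_v\to J_{il}$ and $J_{il}\to X_i$. Write $X_i=Y_i+P_i$, where $P_i$ collects the errors of $X_i$ and of the $J_{il}$. Then

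$$Y_i=\Big(\frac1m\sum_l\xi_{il}\Big)F+\frac1m\,\zeta_i\cdot H,\qquad\zeta_{iv}=\frac1m\sum_l\xi_{il}(\xi_{vil}-1).$$

Given all parameters other than the $\xi_{vil}$, the $\zeta_{iv}$ are independent, with mean zero and variance at most $1/m$. By Step 1, for $i\ne j$,

$$\mathbb E\operatorname{Cov}(X_i,X_j\mid F)^2=m^{-4}\,\mathbb E(\zeta_i^\top\Xi\zeta_j)^2=O(\eta^2/m^5), \tag{18}$$

$$\mathbb E\operatorname{Var}(Y_i\mid F)\le m^{-3}\,\mathbb E\operatorname{tr}\Xi=O(\eta/m^2). \tag{19}$$

Let $\Sigma^*$ be obtained from the observed covariance matrix $\Sigma$ by subtracting $\operatorname{Cov}(X_i,X_j\mid F)$ from each off-diagonal entry. It is a one-factor covariance matrix with standardized loadings $\operatorname{corr}(X_i,F)$.

At the nominal parameters, $\operatorname{Cov}(X_i,F)=\operatorname{Var}F=1+\eta+\eta/m$ and $\operatorname{Var}X_i=\operatorname{Var}F+1+1/m$. So the squared loadings lie in $[1/3,2/3]$. These three quantities are polynomials in the parameters with positive coefficients, of degrees 7, 5 and 9 respectively. The perturbation therefore changes a loading by a factor of at most $(1.01/0.99)^7$. It follows that the loadings lie in $[0.5,0.95]$. Likewise, the regression coefficient $\beta_i$ of $X_i$ on $F$ lies in $[1/2,2]$.

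Both $\Sigma$ and $\Sigma^*$ dominate $0.99I$. So the Kullback–Leibler divergence between the two Gaussian distributions is $O(\|\Sigma-\Sigma^*\|_{\rm Fr}^2)$. By (18) and the inequalities of Pinsker and Jensen, the procedure announces under our system with probability at least

$$2/3-O\big(\sqrt{n\eta^2/m^5}\big). \tag{20}$$

*Step 3: With probability at least $0.99$, no variable is as announced.* We first show that $\operatorname{Var}(F\mid V)=\Omega(\eta)$ for every variable $V$ of the system. For $V=L$, the errors of the $U$ layer supply this variance. Any other $V$ has correlation $\Omega(\sqrt\eta)$ with its own error $e_V$, whereas $\operatorname{corr}(F,e_V)=O(\sqrt{\eta/m})$. For large $m$, the claim follows from

$$|\operatorname{corr}(V,e_V)|\le|\operatorname{corr}(F,e_V)|+\sqrt{1-\operatorname{corr}(V,F)^2}.$$

By (19) and Markov's inequality, with probability at least $0.99$ all four differences $Y_i-\beta_iF$ have standard deviation $O(\sqrt\eta/m)$. Given $V$, choose $i\ne j$ such that $V$ is none of $X_i,X_j,J_{il},J_{jl}$. Then $P_i$ and $P_j$ are independent of each other and of $(V,H)$. So, for large $m$,

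$$\operatorname{Cov}(X_i,X_j\mid V)=\operatorname{Cov}(Y_i,Y_j\mid V)=\big(\beta_i\beta_j+O(1/m)\big)\operatorname{Var}(F\mid V)=\Omega(\eta).$$

The $X_i$ have bounded variance, so after standardizing this exceeds $c_0\eta$ for a suitable $c_0$.

The procedure therefore announces with probability at most $1/4+0.01$. Comparing this with (20) gives $n=\Omega(m^5/\eta^2)$. □
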